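\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rem}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The price of nominal optimality in model predictive control\\ under unbounded disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
K\"ohler and Zeilinger made model predictive control (MPC) robust to unbounded disturbances by relaxing its initial state constraint. Their nominal cost bound increases by a factor $1+\eps$, and their bound on the $\ell_2$-gain grows like $\eps^{-1/2}$. We determine how much robustness must be given up. Call a controller $\eps$-optimal if, whenever the disturbances stop, its remaining cost is within a factor $1+\eps$ of the optimum.
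(i) For nonlinear problems with incremental gain $\gamma$, the best gain that can be guaranteed is exactly $\gamma\sqrt{1+1/\eps}$.
(ii) Consider linear systems with $n$ states and quadratic costs plus smooth convex penalties, either open-loop stable with hard convex input constraints, or stabilizable with soft ones. In the worst case, the best gain is of order $\gamma\min\{n,1+\log(1/\eps)\}$, where $\gamma$ is the open-loop gain or the $\mathcal H_\infty$-optimal gain, respectively.
The logarithm is attained by relaxing the initial state with a dead zone, whereas controllers that are linear and time-invariant for small signals can be forced to pay a factor of order $\min\{n,\eps^{-1/2}\}$. The dimension bound is attained by infinite-horizon nominal MPC: in setting (ii), its gain is at most $(12n+2)\gamma$, regardless of the weights, constraint sets, and time constants.
\end{abstract}

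\section{Introduction}
Most model predictive controllers are designed for a disturbance-free model and are then operated under disturbances of unknown size. Two properties are expected from such a controller. It should be almost optimal whenever the disturbances are absent, and it should not amplify them much when they are present. K\"ohler and Zeilinger~\cite{KZ} showed that one finite-horizon scheme can provide both. They replace the initial state constraint by a penalty with weight $\lambda$. In their performance bound~\cite[Thm.~3]{KZ}, the nominal suboptimality $\eps$ is proportional to $1/\lambda$, while the factor multiplying the disturbance energy grows linearly in $\lambda$. The guarantee therefore degenerates as optimality is approached. We ask whether this conflict comes from the analysis, from the controller, or from the control problem. The answer is different for convex and non-convex problems.

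\medskip\noindent\textit{Related work:}
Nominal MPC can have no robustness at all~\cite{Grimm}, but under suitable regularity conditions it tolerates small disturbances~\cite{Allan}. Quantitative bounds for inexact or limited predictions are derived in~\cite{Lin,Liu,Mold}. Their constants depend on decay rates, controllability constants, or the conditioning of the cost. The comparison with uncertainty-aware MPC in~\cite{Messerer} is asymptotic in a small noise level. Min-max formulations~\cite{Mayne,Goulart} address the $\ell_2$-gain directly and do not aim at nominal optimality.

Without constraints, related trade-offs are studied in mixed $\mathcal H_2/\mathcal H_\infty$ theory~\cite{HK}. The pair of factors $(1+\eps,1+1/\eps)$ already occurs in the simultaneous approximation theorem of Kaftal, Larson, and Weiss~\cite{KLW}. For the unconstrained linear quadratic regulator (LQR), a gain bound linear in $n$ can be deduced from classical estimates involving Hankel singular values~\cite{Glover,BD}. Those arguments need a linear closed loop.

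The controller proposed below combines two known devices: a relative triggering threshold~\cite{Tabuada}, and a choice between measured and predicted initial states~\cite{Farina}. Threshold-based re-planning is also analysed in~\cite{Cheng}, where reusing a plan adds error terms to the bounds. Here, re-planning less often improves the worst-case gain.

\medskip\noindent\textit{Contribution:}
We bound the ratio $\Gamma/\gamma$ between the gain $\Gamma$ of an $\eps$-optimal controller and a reference gain $\gamma$ that is attainable when nominal optimality is not required. The first three results concern linear systems with smooth convex costs that can be stabilized without using hard-constrained inputs (Asm.~\ref{ass:lin}). State constraints are soft.
\begin{itemize}
\item A dead-zone relaxation of the initial state is $\eps$-optimal, is input-to-state stable (ISS), and satisfies $\Gamma/\gamma\le 2+\frac12\lceil\log_2(1/\eps)\rceil$ (Thm.~\ref{thm:log}).
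\item Infinite-horizon nominal MPC is exactly optimal and satisfies $\Gamma/\gamma\le 12n+2$ (Thm.~\ref{thm:dim}).
\item In the worst case, no causal controller improves on the smaller of these two bounds by more than a universal constant. Controllers that are linear and time-invariant for small signals, such as the quadratic program (QP) in~\cite{KZ}, can be forced to pay a factor of order $\min\{n,\eps^{-1/2}\}$ (Thm.~\ref{thm:lower}).
\item For nonlinear, possibly non-convex problems with incremental gain $\gamma$ (Asm.~\ref{ass:inc}), the worst-case ratio is exactly $\sqrt{1+1/\eps}$ (Thm.~\ref{thm:nonconvex}). On this class, the relaxation of~\cite{KZ} with a suitable penalty is optimal among all causal controllers, including the constant.
\end{itemize}

\noindent\textit{Outline:}
Section~\ref{sec:setup} defines the trade-off and Section~\ref{sec:proposed} presents the controller. The upper bounds are proved in Section~\ref{sec:theory} and specialized to the constrained LQR in Section~\ref{sec:lqr}. Section~\ref{sec:examples} contains the lower bounds.

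\medskip\noindent\textit{Notation:}
We write $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ for the norm and inner product of vectors and of sequences in $\ell_2$. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ the Frobenius norm. Further, $\|x\|_P^2=x^\top Px$ and $\|w\|_{[s,t)}^2=\sum_{k=s}^{t-1}\|w(k)\|^2$. The distance from $x$ to a set $\mathbb X$ is $\|x\|_{\mathbb X}$.

\section{Problem setup}
\label{sec:setup}
Consider the system
\begin{equation}
\label{eq:sys}
x(k+1)=f(x(k),u(k))+Ew(k),\qquad x(0)=x_0\in\R^n,\qquad u(k)\in\U\subseteq\R^m,
\end{equation}
with a stage cost $\ell\ge0$. No bound on $w$ is assumed. Let $V(x)$ be the infimum of $\sum_{k\ge0}\ell(x(k),u(k))$ over all input sequences in $\U$, for $x_0=x$ and $w\equiv0$.

\begin{assumption}[Nominal problem]
\label{ass:nom}
We have $0\in\U$, $f(0,0)=0$, and $\ell(0,0)=0$. The function $V$ is finite, and there is a policy $\pi:\R^n\to\U$ with $V(x)=\ell(x,\pi(x))+V(f(x,\pi(x)))$.
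\end{assumption}

We refer to $\pi$ as \emph{nominal MPC}. A \emph{controller} is any deterministic rule that selects $u(k)\in\U$ from $x_0,w(0),\dots,w(k-1)$. It may be nonlinear and time-varying, and it may have unlimited memory.

\begin{definition}[$\eps$-optimality and gain]
\label{def:opt}
A controller is \emph{$\eps$-optimal} if, for every $x_0$, every $t\ge0$, and every disturbance with $w(k)=0$ for $k\ge t$,
\[
\sum_{k\ge t}\ell(x(k),u(k))\le(1+\eps)V(x(t)).
\]
Its \emph{gain} is the smallest $\Gamma\in[0,\infty]$ such that $\sum_{k\ge0}\ell(x(k),u(k))\le\Gamma^2\|w\|^2$ for $x_0=0$ and all $w\in\ell_2$.
\end{definition}

For a static feedback it suffices to check $t=0$, which gives the type of nominal guarantee studied in~\cite{KZ}. Imposing the condition for every $t$ excludes controllers that plan once and never recover nominal performance after a disturbance.

\medskip\noindent\textit{Relaxed initial state:}
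The following condition is a quantitative form of the incremental stability and stabilizability assumptions in~\cite{KZ}. The open-loop stable case corresponds to $\kappa(x,\bar x,\bar u)=\bar u$.

\begin{assumption}[Incremental gain $\gamma>0$]
\label{ass:inc}
There are a function $V_\delta\ge0$ with $V_\delta(x,x)=0$ and a feedback $\kappa$ with values in $\U$ such that, for all $x,\bar x,w$ and $\bar u\in\U$, with $u=\kappa(x,\bar x,\bar u)$,
\[
V_\delta\big(f(x,u)+Ew,f(\bar x,\bar u)\big)-V_\delta(x,\bar x)\le\gamma^2\|w\|^2-\Big(\sqrt{\ell(x,u)}-\sqrt{\ell(\bar x,\bar u)}\Big)^2 .
\]
For all $\eps>0$ and $x$, the minimum $W(x):=\min_{\bar x}\,[V(\bar x)+V_\delta(x,\bar x)/\eps]$ is attained.
\end{assumption}

The next lemma is the argument of~\cite[Thm.~3]{KZ}, with the constants expressed through $\gamma$.

\begin{lemma}
\label{lem:KZ}
Let Assumptions~\ref{ass:nom} and~\ref{ass:inc} hold, let $\eps>0$, and let $\bar x$ attain $W(x)$. The static feedback $u=\kappa(x,\bar x,\pi(\bar x))$ is $\eps$-optimal and has gain at most $\gamma\sqrt{1+1/\eps}$.
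\end{lemma}
\begin{proof}
Write $\ell=\ell(x,u)$ and $\bar\ell=\ell(\bar x,\pi(\bar x))$. At the successor state $x^+$, the candidate $f(\bar x,\pi(\bar x))$ and Young's inequality give
\[
W(x^+)-W(x)\le-\bar\ell-\tfrac1\eps\big(\sqrt\ell-\sqrt{\bar\ell}\,\big)^2+\tfrac{\gamma^2}{\eps}\|w\|^2\le-\tfrac{1}{1+\eps}\ell+\tfrac{\gamma^2}{\eps}\|w\|^2 .
\]
Both claims follow by summation, since $0\le W\le V$.
\end{proof}

\noindent\textit{Linear systems with convex costs:}
Our improvements over Lemma~\ref{lem:KZ} concern the following class.

\begin{assumption}[Convex problem]
\label{ass:lin}
We have $f(x,u)=Ax+Bu$ and $E\neq0$, and:
\begin{itemize}
\item[a)] $\ell(x,u)=\|x\|_Q^2+\|u\|_R^2+\psi(H_xx+H_uu)$, where $Q,R$ are positive definite, $\psi\ge0$ is convex and differentiable, $\psi(0)=0$, and $\frac12\nabla\psi$ is $1$-Lipschitz.
\item[b)] $\U$ is closed and convex with $0\in\U$. There is a matrix $K$ such that $A_K:=A+BK$ is Schur stable and $\U+\operatorname{im}K=\U$.
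\end{itemize}
\end{assumption}

The Lipschitz constant in a) is a normalization, because $H_x$ and $H_u$ can be rescaled. The main example is a soft constraint $\psi=\|\cdot\|_{\mathbb Y}^2$ with a closed convex set $\mathbb Y\ni0$. Condition b) covers open-loop stable systems with hard input constraints ($K=0$) and stabilizable systems with soft input constraints ($\U=\R^m$). These are the two settings in which~\cite{KZ} treats unbounded disturbances.

Define the output $z=Cx+Du:=(Q^{1/2}x,\,R^{1/2}u,\,H_xx+H_uu)$ and put $C_K=C+DK$. Let $G$ be the linear map from $w$ to $z$ for $u=Kx$ and $x_0=0$. Its impulse response and its $\ell_2$-induced norm are
\begin{equation}
\label{eq:gamma}
g_j=C_KA_K^{j-1}E\quad(j\ge1),\qquad \gamma:=\|G\|.
\end{equation}
Let $P$ solve $A_K^\top PA_K-P+C_K^\top C_K=0$. Since $\ell\le\|z\|^2$ and $u=Kx$ is admissible,
\begin{equation}
\label{eq:Vbounds}
\|x\|_Q^2\le V(x)\le\|x\|_P^2 .
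\end{equation}
The nominal problem minimizes a continuous, strongly convex function over a closed convex subset of $\ell_2$. It therefore has a unique solution, and Assumption~\ref{ass:nom} holds. Moreover, $\sqrt\ell$ is $1$-Lipschitz in $z$ (see~\eqref{eq:sqrt} below). By the bounded real lemma, Assumption~\ref{ass:inc} thus holds with any constant larger than~\eqref{eq:gamma}.

The next lemma identifies $\gamma$ as the min-max optimal gain in the two standard cases.

\begin{lemma}
\label{lem:bench}
Let Assumption~\ref{ass:lin} hold with $\psi=\|\cdot\|^2_{\mathbb Y}$ and $\mathbb Y$ compact, or with no penalty term. If $\U$ is compact, the smallest gain of any controller is $\gamma$. If $\U=\R^m$, the infimal gain of all controllers is $\inf_K\gamma$.
\end{lemma}
\begin{proof}
The feedback $u=Kx$ has gain at most $\gamma$. Conversely, $\sqrt\ell\ge\|z\|-c$ for a constant $c$. Hence a controller with gain $\Gamma$ achieves $\|z\|_{[0,T)}\le\Gamma\|w\|+c\sqrt T$ from $x_0=0$.

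If $\U$ is compact, then $K=0$ and $\|z-Gw\|_{[0,T)}$ is bounded independently of $w$. Scaling $w$ up and then letting $T\to\infty$ gives $\gamma\le\Gamma$.

If $\U=\R^m$, then for each $\gamma_1>\Gamma$ the game with payoff $\|z\|^2_{[0,T)}-\gamma_1^2\|w\|^2_{[0,T)}$ has a finite upper value for every $T$. For a stabilizable system with a positive definite quadratic cost, this implies that each level above $\gamma_1$ is achieved by a stabilizing static linear feedback~\cite[Ch.~3]{BB}.
\end{proof}

\begin{remark}[Scope]
The gain is taken over disturbances of all amplitudes. We make no claim relative to a min-max controller that is tuned to a small known disturbance set. In addition, $V$ treats state constraints through the penalty $\psi$, whereas the nominal benchmark in~\cite{KZ} is a finite-horizon problem with hard state constraints. Section~\ref{sec:lqr} relates the two.
\end{remark}

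\section{Proposed formulation}
\label{sec:proposed}
Let Assumption~\ref{ass:lin} hold and fix $\eps\in[0,1]$. The controller stores a nominal state $\bar x$, with $\bar x(0)=x_0$. At time $k\ge1$ it forms the prediction $\hat x(k)=A\bar x(k-1)+B\pi(\bar x(k-1))$ and sets
\begin{equation}
\label{eq:trigger}
\bar x(k)=\begin{cases}x(k)&\text{if }\|x(k)-\hat x(k)\|_P^2\ge\eps V(x(k)),\\ \hat x(k)&\text{otherwise.}\end{cases}
\end{equation}
The applied input is
\begin{equation}
\label{eq:input}
u(k)=\pi(\bar x(k))+K\big(x(k)-\bar x(k)\big)\in\U .
\end{equation}
We call $k$ a \emph{reset time} if $k=0$ or if the first case in~\eqref{eq:trigger} applies. For $\eps=0$, every time is a reset time and the scheme is nominal MPC.

As in~\cite{KZ}, the plan starts from a state $\bar x$ that may differ from the measurement, and the difference is measured with a quadratic Lyapunov function. A penalty responds a little to every disturbance. Rule~\eqref{eq:trigger} instead keeps the current plan until the accumulated error matters, and then re-plans completely. For $K=0$, the design uses neither $E$ nor $\gamma$, so one controller satisfies the bounds below for every disturbance matrix $E$.

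\section{Closed-loop theoretical analysis: performance, gain, and ISS}
\label{sec:theory}
Lemmas~\ref{lem:plans} and~\ref{lem:dyadic} quantify how far the plan can move over a given number of resets. Theorem~\ref{thm:log} applies them to $\eps>0$, and Theorem~\ref{thm:dim} treats $\eps=0$. Assumption~\ref{ass:lin} holds throughout this section.

\subsection{Successive plans}
For $z\in\ell_2$ with components $(z_1,z_2,z_3)$, define
\[
\Phi(z)=\sum_{k\ge0}\Big(\|z_1(k)\|^2+\|z_2(k)\|^2+\psi(z_3(k))\Big),\qquad e(z)=\tfrac12\nabla\Phi(z)=\big(z_1,z_2,\tfrac12\nabla\psi(z_3)\big).
\]
The standard inequalities for convex functions with a Lipschitz gradient~\cite[Thm.~2.1.5]{Nesterov}, summed over time, read
\begin{equation}
\label{eq:smooth}
\|e(z')-e(z)\|^2\le\Phi(z')-\Phi(z)-2\ip{e(z)}{z'-z}\le\|z'-z\|^2 .
\end{equation}
Since $\Phi(0)=0$ and $e(0)=0$, they imply
\begin{equation}
\label{eq:sqrt}
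\|e(z)\|^2\le\Phi(z),\qquad \sqrt{\Phi(z+d)}\le\sqrt{\Phi(z)}+\|d\| .
\end{equation}

Fix a closed-loop trajectory of~\eqref{eq:input}. In this subsection the reset times may be any set containing $0$. For a reset time $t$, let $\mathcal Z_t\subset\ell_2$ consist of the sequences that equal the realized output before $t$ and continue as the output of a disturbance-free trajectory from $x(t)$ with inputs in $\U$. This set is convex. The \emph{plan} $z^t$ is the minimizer of $\Phi$ over $\mathcal Z_t$. With $e^t=e(z^t)$, we have
\begin{equation}
\label{eq:VI}
J_t:=\Phi(z^t)=\sum_{k<t}\ell(x(k),u(k))+V(x(t)),\qquad \ip{e^t}{z-z^t}\ge0\quad\forall z\in\mathcal Z_t .
\end{equation}
For reset times $s\le t$, let $d_{s,t}$ be the response of $G$ to the disturbances in $[s,t)$. It vanishes up to time $s$ and satisfies $\|d_{s,t}\|\le\gamma\|w\|_{[s,t)}$. The central quantity is the increase of the planned cost beyond its first-order prediction:
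\[
\Rem_{s,t}:=J_t-J_s-2\ip{e^s}{d_{s,t}} .
\]

\begin{lemma}
\label{lem:plans}
For all reset times $s\le t$,
\begin{equation}
\label{eq:lowerR}
\|e^t-e^s\|^2\le\Rem_{s,t}.
\end{equation}
If $s$ and $t$ are consecutive reset times, then also
\begin{equation}
\label{eq:upperR}
\Rem_{s,t}\le\|d_{s,t}\|^2,\qquad J_t-J_s\le2\ip{e^t}{d_{s,t}} .
\end{equation}
\end{lemma}
\begin{proof}
Let $\delta$ be the state sequence that generates $d_{s,t}$, so that the corresponding input is $K\delta$. Subtract $(\delta,K\delta)$ from the trajectory that generates $z^t$. This removes all disturbances from time $s$ on, leaves $x(s)$ and the past unchanged, and keeps the inputs in $\U$. Hence $z^t-d_{s,t}\in\mathcal Z_s$, and~\eqref{eq:VI} gives $\ip{e^s}{z^t-z^s}\ge\ip{e^s}{d_{s,t}}$. The left inequality in~\eqref{eq:smooth} now yields~\eqref{eq:lowerR}.

If no reset lies strictly between $s$ and $t$, then $\bar x$ follows the plan made at time $s$, and $x-\bar x=\delta$ on $[s,t)$. Therefore $z^s+d_{s,t}\in\mathcal Z_t$. Thus $J_t\le\Phi(z^s+d_{s,t})$, and the right inequality in~\eqref{eq:smooth} gives $\Rem_{s,t}\le\|d_{s,t}\|^2$. Finally, convexity and~\eqref{eq:VI} give $J_s\ge J_t+2\ip{e^t}{z^s-z^t}\ge J_t-2\ip{e^t}{d_{s,t}}$.
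\end{proof}

The next proof uses the bisection idea of the Rademacher--Menshov theorem~\cite{KS}, with~\eqref{eq:lowerR} in place of orthogonality.

\begin{lemma}
\label{lem:dyadic}
Let $s<t$ be reset times. If the resets divide $[s,t)$ into at most $2^q$ intervals, then
\[
\Rem_{s,t}\le(1+q/2)^2\gamma^2\|w\|_{[s,t)}^2 .
\]
\end{lemma}
\begin{proof}
The case $q=0$ is~\eqref{eq:upperR}. Suppose the claim holds for $q$ and put $a=1+q/2$. Given more than $2^q$ and at most $2^{q+1}$ intervals, choose a reset time $r$ with at most $2^q$ intervals on each side. By the definition of $\Rem$ and~\eqref{eq:lowerR},
\begin{align*}
\Rem_{s,t}&=\Rem_{s,r}+\Rem_{r,t}+2\ip{e^r-e^s}{d_{r,t}}\\
&\le a^2\gamma^2\|w\|^2_{[s,t)}+2a\gamma^2\|w\|_{[s,r)}\|w\|_{[r,t)}\le(a^2+a)\gamma^2\|w\|^2_{[s,t)} .
\end{align*}
Since $a^2+a\le(a+1/2)^2$, the claim holds for $q+1$.
\end{proof}

\subsection{Near-optimality at a logarithmic price}
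\begin{theorem}
\label{thm:log}
Let Assumption~\ref{ass:lin} hold and let $\eps\in(0,1]$. The controller~\eqref{eq:trigger}--\eqref{eq:input} is $\eps$-optimal. For all $x_0$, $w$, and $T\ge1$, it satisfies
\begin{equation}
\label{eq:logbound}
\Big(\sum_{k<T}\ell(x(k),u(k))+V(x(T))\Big)^{1/2}\le\sqrt{V(x_0)}+\Big(2+\tfrac12\big\lceil\log_2\tfrac1\eps\big\rceil\Big)\gamma\|w\|_{[0,T)} .
\end{equation}
The closed loop is ISS: there are $c>0$ and $\rho\in(0,1)$ with $\|x(k)\|\le c\rho^k\|x_0\|+c\max_{j<k}\|w(j)\|$.
\end{theorem}
\begin{proof}
\textbf{Part I ($\eps$-optimality):}
Suppose the disturbances stop at time $t$, and abbreviate $x=x(t)$ and $\bar x=\bar x(t)$. Let $z^*$ and $\bar z$ be the optimal nominal outputs from $x$ and $\bar x$, and let $d(k)=C_KA_K^k(x-\bar x)$. Rule~\eqref{eq:trigger} ensures $\|d\|^2=\|x-\bar x\|_P^2\le\eps V(x)$.

The sequence $z^*-d$ is an admissible output from $\bar x$. Using convexity, the optimality of $\bar z$, and~\eqref{eq:smooth}, in this order, we obtain
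\[
V(x)\ge\Phi(\bar z)+2\ip{e(\bar z)}{z^*-\bar z}\ge\Phi(\bar z)+2\ip{e(\bar z)}{d}\ge\Phi(\bar z+d)-\|d\|^2 .
\]
Hence
\begin{equation}
\label{eq:stale}
\Phi(\bar z+d)\le(1+\eps)V(x).
\end{equation}
If no further reset occurs, the remaining cost is $\Phi(\bar z+d)$. A reset replaces the tail by an optimal one, which cannot increase the cost.

\textbf{Part II (gain):}
Declare $T$ to be a reset time. This changes neither $x(T)$ nor the earlier costs, and the left-hand side of~\eqref{eq:logbound} becomes $\sqrt{J_T}$. Let $0=t_0<\dots<t_I=T$ be the reset times and put $\Omega=\gamma\|w\|_{[0,T)}$.

For $1\le i<I$, the number $\|x(t_i)-\hat x(t_i)\|_P^2$ is the energy of $d_{t_{i-1},t_i}$ from time $t_i$ on. By~\eqref{eq:trigger},
\[
\eps V(x(t_i))\le\gamma^2\|w\|^2_{[t_{i-1},t_i)},\qquad\text{and therefore}\qquad\sum_{i=1}^{I-1}V(x(t_i))\le\Omega^2/\eps .
\]
Let $q=\lceil\log_2(1/\eps)\rceil$. Among the $2^q$ residue classes of $i$ modulo $2^q$, at least one (possibly empty) contributes at most $\Omega^2$ to the last sum. Cut $[0,T)$ at the reset times in this class. Each resulting piece $[s,t)$ contains at most $2^q$ reset intervals.

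Since $d_{s,t}$ vanishes up to time $s$, \eqref{eq:sqrt} gives $\ip{e^s}{d_{s,t}}\le\sqrt{V(x(s))}\,\|d_{s,t}\|$. With $a=1+q/2$, Lemma~\ref{lem:dyadic} yields
\[
J_t-J_s\le2\sqrt{V(x(s))}\,\gamma\|w\|_{[s,t)}+a^2\gamma^2\|w\|^2_{[s,t)} .
\]
We sum over the pieces and apply Cauchy--Schwarz to all pieces except the first:
\[
J_T\le V(x_0)+2\sqrt{V(x_0)}\,\Omega+2\Omega^2+a^2\Omega^2\le\big(\sqrt{V(x_0)}+(a+1)\Omega\big)^2 .
\]

\textbf{Part III (ISS):}
Let $s<T$ be arbitrary times. Let $t$ be the first reset time after $s$, or $T$ if that is earlier. By~\eqref{eq:sqrt} and~\eqref{eq:stale},
\[
\sum_{k=s}^{t-1}\ell(x(k),u(k))+V(x(t))\le\big(\sqrt{2V(x(s))}+\gamma\|w\|_{[s,t)}\big)^2 .
\]
Applying~\eqref{eq:logbound} from time $t$ and using~\eqref{eq:Vbounds}, we find a constant $c_1$, independent of $s$ and $T$, with
\[
\sum_{k=s}^{T}\|x(k)\|^2\le c_1\big(\|x(s)\|^2+\|w\|_{[s,T)}^2\big).
\]
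Take $T=s+N$ with $N=\lceil2c_1\rceil$, and let $\bar w=\sup_j\|w(j)\|$. Every state in this window satisfies $\|x(k)\|^2\le c_1\|x(s)\|^2+c_1N\bar w^2$. At least one $k\in(s,s+N]$ satisfies $\|x(k)\|^2\le\frac12\|x(s)\|^2+c_1\bar w^2$. Restarting from this $k$ and iterating proves the estimate with $\bar w$. By causality, only past disturbances enter.
\end{proof}

For $\eps=10^{-3}$ and $\eps=10^{-6}$, the factor in~\eqref{eq:logbound} is $7$ and $12$. The corresponding factors in Lemma~\ref{lem:KZ} are about $32$ and $1000$.

\subsection{Exact optimality at a price linear in the dimension}
For $\eps=0$ nothing limits the number of resets, so Lemma~\ref{lem:dyadic} gives no uniform bound. We use the finite order of the system instead. It is classical that the $\ell_1$-norm of an impulse response is bounded in terms of its Hankel singular values~\cite{BD}. We need such a bound for a monotone majorant.

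\begin{lemma}
\label{lem:hankel}
Let $(g_j)_{j\ge1}$ be matrices whose Hankel operator $(g_{a+b+1})_{a,b\ge0}$ is bounded and has finite rank, with singular values $\sigma_i$. There is a non-increasing sequence $m_j\ge\|g_j\|$ with $\sum_{j\ge1}m_j\le6\sum_i\sigma_i$.
\end{lemma}
\begin{proof}
The singular value decomposition gives $g_{a+b+1}=X_aY_b$ with $\sum_a\|X_a\|_F^2=\sum_b\|Y_b\|_F^2=\sum_i\sigma_i$. Put $c_a=\frac12(\|X_a\|_F^2+\|Y_a\|_F^2)$.

For $l\ge0$, let $I_l$ be the set of integers between $\lfloor l/3\rfloor$ and $l-\lfloor l/3\rfloor$. This set is invariant under $a\mapsto l-a$, and each $a\in I_l$ satisfies $a+1\le2|I_l|$. Averaging $\|g_{l+1}\|\le\frac12(\|X_a\|_F^2+\|Y_{l-a}\|_F^2)$ over $a\in I_l$ gives
\[
\|g_{l+1}\|\le\frac1{|I_l|}\sum_{a\in I_l}c_a\le\sum_{a\ge\lfloor l/3\rfloor}\frac{2c_a}{a+1}=:m_{l+1}.
\]
This sequence is non-increasing. Each index $a$ occurs for exactly $3(a+1)$ values of $l$, so $\sum_jm_j=6\sum_ac_a=6\sum_i\sigma_i$.
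\end{proof}

\begin{theorem}
\label{thm:dim}
Let Assumption~\ref{ass:lin} hold, let $\sigma_1,\dots,\sigma_n$ be the Hankel singular values of $G$, and set
\[
\bar\Gamma:=2\gamma+12\sum_{i=1}^n\sigma_i\le(12n+2)\gamma .
\]
Let $(x^*,u^*)$ be the optimal disturbance-free trajectory from $x_0$. For all $x_0$, $w$, and $T\ge1$, nominal MPC $u=\pi(x)$ satisfies
\begin{align}
\label{eq:dimcost}
\Big(\sum_{k<T}\ell(x(k),u(k))+V(x(T))\Big)^{1/2}&\le\sqrt{V(x_0)}+\bar\Gamma\|w\|_{[0,T)},\\
\label{eq:dimdev}
\sum_{k\le T}\Big(\|x(k)-x^*(k)\|_Q^2+\|u(k)-u^*(k)\|_R^2\Big)&\le\bar\Gamma^2\|w\|^2_{[0,T)} .
\end{align}
\end{theorem}
\begin{proof}
The Hankel operator of $G$ has rank at most $n$ and norm at most $\gamma$, which gives the bound on $\bar\Gamma$. Take $m_j$ from Lemma~\ref{lem:hankel} and put $\mu=\sum_jm_j$.

Fix the trajectory and $T$. Let $\beta\ge0$ be the smallest number with
\[
\Rem_{s,t}\le\beta^2\|w\|^2_{[s,t)}\qquad\text{for all }0\le s\le t\le T .
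\]
It is finite by Lemma~\ref{lem:dyadic}. By~\eqref{eq:lowerR}, $\|e^t-e^s\|\le\beta\|w\|_{[s,t)}$. We show that $\beta^2\le2(\gamma+\mu)\beta$.

\textbf{Part I:}
Fix $s<t\le T$. Write $d_k=d_{k,k+1}$, and let $\tilde w$ equal $w$ on $[s,t)$ and zero elsewhere. Summing the second inequality in~\eqref{eq:upperR} gives
\begin{equation}
\label{eq:master}
\Rem_{s,t}\le2\sum_{k=s}^{t-1}\ip{e^{k+1}-e^s}{d_k}=2\ip{e^t-e^s}{d_{s,t}}-2\sum_{k=s}^{t-1}\ip{\Delta_k}{d_k},
\end{equation}
where $\Delta_k=e^t-e^{k+1}$. The first term on the right is at most $2\beta\gamma\|\tilde w\|^2$.

\textbf{Part II:}
Re-planning does not alter the past. More precisely, $e^t$ and $e^{\min\{t,r\}}$ agree at all times up to and including $r$. Taking $r=k+L$ gives, for every $L\ge1$,
\[
\sum_{j=1}^L\|\Delta_k(k+j)\|^2\le\|e^{\min\{t,k+L\}}-e^{k+1}\|^2\le\beta^2\sum_{j=1}^L\|\tilde w(k+j-1)\|^2 .
\]
Multiply by $m_L-m_{L+1}\ge0$ and sum over $L$. Since $m_L\to0$, this yields
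\[
\sum_{j\ge1}m_j\|\Delta_k(k+j)\|^2\le\beta^2S_k,\qquad S_k:=\sum_{j\ge1}m_j\|\tilde w(k+j-1)\|^2 .
\]
Now $d_k(k+j)=g_jw(k)$ for $j\ge1$, and $d_k$ vanishes at all other times. By Cauchy--Schwarz,
\[
|\ip{\Delta_k}{d_k}|\le\|w(k)\|\sum_{j\ge1}m_j\|\Delta_k(k+j)\|\le\beta\|w(k)\|\sqrt{\mu S_k}.
\]
Since $\sum_kS_k\le\mu\|\tilde w\|^2$, a second application of Cauchy--Schwarz gives $\sum_{k=s}^{t-1}|\ip{\Delta_k}{d_k}|\le\beta\mu\|\tilde w\|^2$.

\textbf{Part III:}
By~\eqref{eq:master}, $\Rem_{s,t}\le2\beta(\gamma+\mu)\|w\|^2_{[s,t)}$ for all $s,t$. The minimality of $\beta$ implies $\beta\le2(\gamma+\mu)\le\bar\Gamma$. Inequality~\eqref{eq:dimdev} follows from $\|e^T-e^0\|^2\le\Rem_{0,T}$. Inequality~\eqref{eq:dimcost} follows from $J_T=V(x_0)+2\ip{e^0}{d_{0,T}}+\Rem_{0,T}$, together with~\eqref{eq:sqrt} and $\gamma\le\bar\Gamma$.
\end{proof}

The policy $\pi$ depends on neither $K$ nor $E$. In the cases of Lemma~\ref{lem:bench}, nominal MPC is therefore within a factor $12n+2$ of the min-max optimal gain for every disturbance matrix at once. If the Hankel singular values decay quickly, the factor stays moderate even for large $n$.

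\section{Constrained linear quadratic regulator}
\label{sec:lqr}
Let $A$ be Schur stable, and let $\U$ and $\mathbb X$ be polytopes with the origin in their interiors. We take $K=0$ and
\[
\ell(x,u)=\|x\|_Q^2+\|u\|_R^2+\lambda\|x\|_{\mathbb X}^2,\qquad\lambda>0 .
\]

\noindent\textit{Design procedure:}
The matrix $P$ in~\eqref{eq:trigger} requires one Lyapunov equation. By~\eqref{eq:Vbounds}, optimal trajectories decay at a uniform exponential rate. After $O(\log(2+\|x\|))$ steps they lie in the interior of the region where the unconstrained LQR is optimal. A QP with this horizon and the LQR terminal cost thus returns $V(x)$ and $\pi(x)$ exactly, as in~\cite{SR}.

\medskip\noindent\textit{Constraint violation:}
Let $\gamma_Q$ and $\gamma_x$ be the open-loop gains from $w$ to $Q^{1/2}x$ and to $x$, so that $\gamma^2\le\gamma_Q^2+\lambda\gamma_x^2$. Suppose $x_0$ is feasible for the hard-constrained nominal MPC of~\cite{KZ}, with value $V_{\mathrm{nom}}(x_0)$. Then $V(x_0)\le V_{\mathrm{nom}}(x_0)$, and Theorems~\ref{thm:log} and~\ref{thm:dim} give
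\[
\Big(\sum_{k<T}\|x(k)\|_{\mathbb X}^2\Big)^{1/2}\le\sqrt{V_{\mathrm{nom}}(x_0)/\lambda}+c\,\sqrt{\gamma_x^2+\gamma_Q^2/\lambda}\;\|w\|_{[0,T)},
\]
with $c=2+\frac12\lceil\log_2(1/\eps)\rceil$ and $c=12n+2$, respectively. Like the bound in~\cite[Thm.~2]{KZ}, this estimate does not deteriorate as $\lambda\to\infty$. With $c=12n+2$, it applies to ordinary soft-constrained MPC with an infinite horizon.

\medskip\noindent\textit{Fixed horizon:}
The dimension bound carries over to a long fixed horizon. Let $\pi_N(x)$ be the first element of the input sequence in $\U^N$ that minimizes the first $N$ nominal stage costs, without terminal ingredients.

\begin{corollary}
Let Assumption~\ref{ass:lin} hold. There are problem-dependent constants $c,N_0$ such that, for all $N\ge N_0$, $x_0$, and $w\in\ell_2$, the feedback $u=\pi_N(x)$ satisfies
\[
\Big(\sum_{k\ge0}\ell(x(k),u(k))\Big)^{1/2}\le(1+cN^{-1/4})\Big(\sqrt{V(x_0)}+(12n+2)\gamma\|w\|\Big).
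\]
\end{corollary}
\begin{proof}
Below, $c$ denotes varying constants that depend only on the problem data. The $N$-step optimal trajectory from $x$ costs at most $V(x)$. One of its states $x_j$, $1\le j<N$, therefore satisfies $\|x_j\|_Q^2\le V(x)/(N-1)$. Continuing optimally from $x_j$ gives an admissible trajectory with first input $\pi_N(x)$ and cost at most $V(x)+c\|x\|^2/N$. By~\eqref{eq:smooth} and~\eqref{eq:VI}, $\|\pi_N(x)-\pi(x)\|\le c\vartheta^2\|x\|$, where $\vartheta=N^{-1/4}$.

Put $\nu(k)=\pi_N(x(k))-\pi(x(k))$ and $S^2=\sum_{k<T}\ell(x(k),\pi(x(k)))$, so that $\|\nu\|_{[0,T)}\le c\vartheta^2S$. The state evolves as under $\pi$, with disturbance matrix $[E,\ \vartheta B]$ and disturbance $(w,\nu/\vartheta)$. Theorem~\ref{thm:dim} gives
\[
S\le\sqrt{V(x_0)}+(12n+2)(\gamma+c\vartheta)(\|w\|+c\vartheta S).
\]
For small $\vartheta$, the term containing $S$ can be moved to the left. By~\eqref{eq:sqrt}, the square root of the true cost on $[0,T)$ is at most $S+c\|\nu\|_{[0,T)}$. Letting $T\to\infty$ proves the claim.
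\end{proof}

\section{Worst-case examples}
\label{sec:examples}
We first show that Theorems~\ref{thm:log} and~\ref{thm:dim} are optimal in order, already for the input-constrained LQR. We then show that Lemma~\ref{lem:KZ} cannot be improved on the general class.

\subsection{Linear systems}
A controller is \emph{linear for small signals} if, for $x_0=0$ and all sufficiently small $\|w\|$, its input $u$ is the convolution of $w$ with a fixed impulse response.

\begin{theorem}
\label{thm:lower}
Let $p\ge1$ be an integer and $\eps\in(0,1]$. There is a Schur stable linear system with $n=2p+2$ states, $\U=[-1,1]$, and $\ell=\|x\|_Q^2+\|u\|_R^2$ with $Q,R$ positive definite, such that the gain $\Gamma$ of every $\eps$-optimal controller satisfies:
\begin{itemize}
\item[a)] $\Gamma\ge(p-1)\gamma$, if $\eps\le\exp(-8p)/72$;
\item[b)] $\Gamma\ge\frac1{49}\min\{p,\eps^{-1/2}\}\,\gamma$, if the controller is linear for small signals.
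\end{itemize}
\end{theorem}
\begin{proof}
The system consists of two all-pass filters with interlaced zeros, an arrangement known from wide-band phase splitters~\cite{Darlington}.

\textbf{Part I (construction):}
For an integer $j\ge0$, put $a=\tanh j$. Section $j$ has scalar state $s$, input $\iota$, and output $o$:
\[
s^+=as+\sqrt{1-a^2}\,\iota,\qquad o=\sqrt{1-a^2}\,s-a\iota .
\]
It is lossless, that is, $(s^+)^2+o^2=s^2+\iota^2$. In the delay variable $\zeta$, its transfer function is $(\zeta-a)/(1-a\zeta)$. Its gain from $\iota$ to $s$ is $\sqrt{(1+a)/(1-a)}=\exp(j)$.

Feed a scalar disturbance $w$ through the sections $0,1,3,\dots,2p-1$ in series. Denote the state of this cascade by $\xi$ and its transfer function by $\zeta\phi(\zeta)$. Feed $u$ through the sections $0,2,4,\dots,2p$, with state $\chi$ and transfer function $\theta$. Let $x=(\xi,\chi)$, and let $y$ be the sum of the two outputs. Section $0$ is a delay, so $y$ is a linear function of $x$. Set
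\[
\ell=y^2+\eta(\|x\|^2+u^2),
\]
where $\eta>0$ is sufficiently small in terms of $p$ and $\eps$. With $\Lambda=2\exp(4p)$ and $x_0=0$, we have on every interval $[0,T)$
\begin{equation}
\label{eq:stategain}
\|\xi\|^2\le\Lambda\|w\|^2,\qquad\|\chi\|^2\le\Lambda\|u\|^2 .
\end{equation}
In particular, $1\le\gamma\le\sqrt{1+\eta\Lambda}\le1.1$ for small $\eta$.

\textbf{Part II (consequence of $\eps$-optimality):}
Let $\Theta$ be the isometry of $\ell_2$ with transfer function $\theta$. From a state $x$ and without disturbances, $y=y_\xi+y_\chi+\Theta u$, where $y_\xi$ and $y_\chi$ are the free responses. Losslessness gives $\|y_\xi\|=\|\xi\|$ and $\|y_\chi+\Theta u\|^2=\|\chi\|^2+\|u\|^2$ for all $u\in\ell_2$. Hence $y_\chi$ is orthogonal to the range of $\Theta$, and
\[
\|y\|^2=V_0(x)+\|u-u^\circ\|^2,\qquad u^\circ:=-\Theta^*y_\xi,\qquad 0\le V_0(x)\le2\|x\|^2 .
\]
The adjoint $\Theta^*$ is anticausal and time-invariant. Thus $u^\circ(k)=F\xi(k)$ for a row vector $F$ with $\|F\|\le1$.

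If $\|\xi\|\le1$, the input $u^\circ$ is admissible, so $V(x)\le V_0(x)+\eta c_p\|x\|^2$ with $c_p$ depending only on $p$. From now on let $x_0=0$ and $\|w\|\le1$, which ensures $\|\xi(k)\|\le1$. Put $v=u-F\xi$. If the disturbances stop at time $t$, then $\eps$-optimality implies
\begin{equation}
\label{eq:vtail}
\sum_{k\ge t}v(k)^2\le(1+\eps)V(x(t))-V_0(x(t))\le\eps V(x(t))+\eta c_p\|x(t)\|^2 .
\end{equation}

\textbf{Part III (response for $v=0$):}
By linearity, $y=\mathcal Hw+\Theta v$, where $\mathcal H$ is the closed loop under $u=F\xi$. Its transfer function is $\zeta h(\zeta)$ with $h=(I-\Theta\Theta^*)\phi$. On the unit circle $\bar\theta=1/\theta$. Hence $h$ equals $\theta$ times the sum of the principal parts of $\phi/\theta$ at its poles $b_i=\tanh(2i)$, $0\le i\le p$, in the unit disc.

Let $\theta_i$ be $\theta$ with the factor that vanishes at $b_i$ removed. Since $\theta(1)=1$ and $\theta'(b_i)=\theta_i(b_i)/(1-b_i^2)$,
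\[
h(1)=\sum_{i=0}^p\frac{\phi(b_i)}{\theta'(b_i)(1-b_i)}=\sum_{i=0}^p(1+b_i)\frac{\phi(b_i)}{\theta_i(b_i)} .
\]
The addition formula for $\tanh$ gives
\[
\phi(b_i)=\prod_{l=1}^p\tanh(2i-2l+1),\qquad\theta_i(b_i)=\prod_{0\le l\le p,\ l\ne i}\tanh(2i-2l).
\]
Both products have exactly $p-i$ negative factors, and $|\theta_i(b_i)|\le1$. All terms of $h(1)$ are therefore positive. Each term with $i\ge1$ is at least $(1+\tanh2)\prod_{j=1,3,5,\dots}\tanh^2j>1.96\cdot0.57>1.1$. Consequently,
\begin{equation}
\label{eq:dc}
\|\mathcal H\|\ge h(1)\ge1.1\,p .
\end{equation}

\textbf{Part IV (claim a):}
Here $\eps\le1/(18\Lambda^2)$. By causality, \eqref{eq:vtail} bounds $v(t)^2$ whether or not the disturbances stop at $t$. For small $\eta$, this gives
\[
v(t)^2\le(2\eps+2\eta c_p)\|x(t)\|^2\le\|x(t)\|^2/(6\Lambda^2).
\]
By~\eqref{eq:stategain} and $u=F\xi+v$, we have $\|x\|^2\le3\Lambda^2(\|w\|^2+\|v\|^2)$ on every $[0,T)$. The two estimates imply $\|v\|\le\|w\|$. Thus $\|y\|\ge\|\mathcal Hw\|-\|w\|$, and~\eqref{eq:dc} gives $\Gamma\ge1.1p-1\ge(p-1)\gamma$.

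\textbf{Part V (claim b):}
We may assume $\Gamma<\infty$, and Lemma~\ref{lem:bench} gives $\Gamma\ge1$. For small $w$, the signal $v$ is the convolution of $w$ with a sequence $(q_j)_{j\ge1}$.

Let such a $w$ be supported in $[0,t)$. Then $V(x(t))\le\Gamma^2\|w\|^2$ and $\|u\|=\|\Theta u\|\le\|y\|+\|w\|\le2\Gamma\|w\|$. By losslessness, $\|x(t)\|^2\le\|w\|^2+\|u\|^2\le5\Gamma^2\|w\|^2$. If $5\eta c_p\le3\eps$, then~\eqref{eq:vtail} shows that the Hankel operator of $(q_j)$ has norm at most $2\sqrt\eps\,\Gamma$. It also shows that the future of $v$ vanishes whenever $x(t)=0$. Since $x(t)\in\R^n$ is linear in $w$, this operator has rank at most $n\le4p$.

Lemma~\ref{lem:hankel} now gives $\sum_j|q_j|\le48p\sqrt\eps\,\Gamma$. Evaluating the transfer function from $w$ to $y$ at $\zeta=1$ yields $\Gamma\ge1.1p-48p\sqrt\eps\,\Gamma$. Therefore
\[
\Gamma\ge\frac{\gamma p}{1+48p\sqrt\eps}\ge\frac{\gamma}{49}\min\{p,\eps^{-1/2}\}. \qedhere
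\]
\end{proof}

Part V uses $\eps$-optimality only near the origin. There, the QP of~\cite{KZ} with LQR terminal ingredients is a linear feedback and $V_{\mathrm{nom}}=V$. No sharper analysis of that scheme can therefore remove the factor $\eps^{-1/2}$ uniformly in the dimension.

To summarize the convex case, let $\mathcal P(n,\eps)$ be the supremum, over all problems satisfying Assumption~\ref{ass:lin} with at most $n$ states, of the infimum of $\Gamma/\gamma$ over all $\eps$-optimal controllers.

\begin{corollary}
For all $n\ge1$ and $\eps\in[0,1]$, with $\log(1/0)=\infty$,
\[
\max\Big\{1,\ \tfrac1{32}\min\big\{n,\ln\tfrac1\eps\big\}\Big\}\le\mathcal P(n,\eps)\le\min\Big\{12n+2,\ 2+\tfrac12\big\lceil\log_2\tfrac1\eps\big\rceil\Big\}.
\]
\end{corollary}
\begin{proof}
The upper bound follows from Theorems~\ref{thm:log} and~\ref{thm:dim}, and Lemma~\ref{lem:bench} gives $\mathcal P\ge1$. It remains to treat $r:=\min\{n,\ln(1/\eps)\}\ge32$. Let $p$ be the largest integer with $2p+2\le n$ and $\eps\le\exp(-8p)/72$. Then $p\ge r/8-2$. Theorem~\ref{thm:lower}a), applied with the tolerance $\exp(-8p)/72$, gives $\mathcal P\ge r/8-3\ge r/32$.
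\end{proof}

\subsection{Non-convex problems}
\begin{theorem}
\label{thm:nonconvex}
Let $\eps>0$ and $c<\sqrt{1+1/\eps}$. There is an open-loop stable problem with two states, $\U=[-1,1]$, and a continuous positive definite stage cost that satisfies Assumptions~\ref{ass:nom} and~\ref{ass:inc}, and on which every $\eps$-optimal controller has gain $\Gamma\ge c\gamma$.
\end{theorem}
\begin{proof}
\textbf{Part I (construction):}
Put $a=\sqrt{1+\eps}$, fix $b>\eps$, and let $M\ge1$ be large in terms of $\eps$ and $b$. The state is $x=(r,d)$, with $r^+=u$ and $d^+=w$. The stage cost is
\[
\ell=\varphi^2+\frac{r^2+d^2+u^2}{M},\qquad\varphi=\min\big\{|r+d|+M|u|,\ |M(u-ar)-d|\big\}.
\]
One may read $r$ as a debt. It is either paid together with the surcharge $d$, or it is rolled over with the interest factor $a$.

Take $\kappa(x,\bar x,\bar u)=\bar u$ and
\[
V_\delta(x,\bar x)=\big(aM|r-\bar r|+|d-\bar d|\big)^2+\|x-\bar x\|^2/M .
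\]
This function dominates $(\sqrt{\ell(x,u)}-\sqrt{\ell(\bar x,u)})^2$, and its value at the two successor states is $(1+1/M)w^2$. The next state does not depend on $x$, so $V$ is finite and $\sqrt V$ is Lipschitz. Also $V(x)\ge\|x\|^2/M$. All minima are therefore attained, and both assumptions hold with $\gamma^2=1+1/M$.

\textbf{Part II (creating a debt):}
Consider an $\eps$-optimal controller and $x_0=0$. Since $V(0)=0$, it chooses $u(0)=0$. Apply a small $w(0)=d_0>0$. From $(0,d_0)$, the inputs $d_0/M,0,0,\dots$ cost at most $4d_0^2/M$. For large $M$, the controller must therefore achieve $\varphi<d_0$ at time $1$. This forces $|Mu(1)-d_0|<d_0$ and hence $u(1)>0$. Apply $w(1)=bu(1)$.

\textbf{Part III (forced roll-over):}
Suppose the state at time $k\ge2$ is $(r_k,br_k)$ with $r_k>0$. We say that the controller \emph{pays} if $\varphi\ge(1+b)r_k$. In that case the disturbances stop. Otherwise the second branch of $\varphi$ is smaller than $(1+b)r_k$, which implies
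\[
r_{k+1}=u(k)>(a-1/M)\,r_k ,
\]
and we apply $w(k)=bu(k)$. Since $a-1/M>1$ and $u\le1$, the controller pays at some finite time $T$.

It cannot pay while the debt is small. Indeed, if $(a+b/M)r_T\le1$, the inputs $(a+b/M)r_T,0,0,\dots$ are admissible and cost at most $(a^2+O(1/M))r_T^2$. Since $1+b>a^2$, for large $M$ we would have
\[
(1+\eps)V(x(T))\le(a^4+O(1/M))\,r_T^2<(1+b)^2r_T^2,
\]
and paying would violate $\eps$-optimality. Hence $r_T>1/(a+b/M)$, regardless of $d_0$.

\textbf{Part IV (gain):}
The total cost is at least $(1+b)^2r_T^2$, while
\[
\|w\|^2=d_0^2+b^2\sum_{k=2}^Tr_k^2\le d_0^2+\frac{b^2r_T^2}{1-(a-1/M)^{-2}} .
\]
Letting $d_0\to0$ gives
\[
\frac{\Gamma^2}{\gamma^2}\ge\frac{(1+b)^2}{b^2}\cdot\frac{1-(a-1/M)^{-2}}{1+1/M}.
\]
As $M\to\infty$ and then $b\downarrow\eps$, the right-hand side tends to $\frac{(1+\eps)^2}{\eps^2}\cdot\frac{\eps}{1+\eps}=1+\frac1\eps$.
\end{proof}

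Together with Lemma~\ref{lem:KZ}, this shows that the worst-case ratio on the general class is exactly $\sqrt{1+1/\eps}$. An exactly optimal controller is $\eps$-optimal for every $\eps$. Hence Theorem~\ref{thm:dim} has no counterpart on this class, even for $n=2$.

\section{Conclusion}
The robustness that must be exchanged for nominal optimality depends on the structure of the problem. For general problems with an incremental gain, the worst-case price is exactly $\sqrt{1+1/\eps}$, and the penalty of K\"ohler and Zeilinger attains it. For the smooth convex problems of Assumption~\ref{ass:lin}, it is of order $\min\{n,1+\log(1/\eps)\}$. A dead zone on the initial state attains the logarithm, and nominal MPC attains the dimension bound. The dead-zone controller stores one nominal state. We do not know whether a static nonlinear feedback can achieve the same logarithmic bound.

\begin{thebibliography}{99}\small
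\bibitem{KZ} J.~K\"ohler and M.~N. Zeilinger. A model predictive control framework with robust stability guarantees under unbounded disturbances. arXiv:2207.10216.
\bibitem{Grimm} G.~Grimm, M.~J. Messina, S.~E. Tuna, and A.~R. Teel. Examples when nonlinear model predictive control is nonrobust. \emph{Automatica}, 40, 2004.
\bibitem{Allan} D.~A. Allan, C.~N. Bates, M.~J. Risbeck, and J.~B. Rawlings. On the inherent robustness of optimal and suboptimal nonlinear MPC. \emph{Systems \& Control Letters}, 106, 2017.
\bibitem{Lin} Y.~Lin, Y.~Hu, G.~Shi, H.~Sun, G.~Qu, and A.~Wierman. Perturbation-based regret analysis of predictive control in linear time varying systems. \emph{NeurIPS}, 2021.
\bibitem{Liu} C.~Liu, S.~Shi, and B.~De~Schutter. Certainty-equivalence model predictive control: Stability, performance, and beyond. arXiv:2412.10625.
\bibitem{Mold} R.~H. Moldenhauer, K.~Worthmann, R.~Postoyan, D.~Ne\v{s}i\'c, and M.~Granzotto. Discounted MPC and infinite-horizon optimal control under plant-model mismatch: Stability and suboptimality. arXiv:2604.08521.
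\bibitem{Messerer} F.~Messerer, K.~Baumg\"artner, S.~Lucia, and M.~Diehl. Fourth-order suboptimality of nominal model predictive control in the presence of uncertainty. arXiv:2403.04559.
\bibitem{Mayne} D.~Q. Mayne, S.~V. Rakovi\'c, R.~B. Vinter, and E.~C. Kerrigan. Characterization of the solution to a constrained $\mathcal H_\infty$ optimal control problem. \emph{Automatica}, 42, 2006.
\bibitem{Goulart} P.~J. Goulart, E.~C. Kerrigan, and T.~Alamo. Control of constrained discrete-time systems with bounded $\ell_2$ gain. \emph{IEEE Trans. Automatic Control}, 54, 2009.
\bibitem{HK} B.~Hassibi and T.~Kailath. Upper bounds for mixed $H^2/H^\infty$ control. \emph{IEEE Conf. Decision and Control}, 1998.
\bibitem{KLW} V.~Kaftal, D.~Larson, and G.~Weiss. Quasitriangular subalgebras of semifinite von Neumann algebras are closed. \emph{J. Functional Analysis}, 107, 1992.
\bibitem{Glover} K.~Glover. All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. \emph{Int. J. Control}, 39, 1984.
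\bibitem{BD} S.~Boyd and J.~Doyle. Comparison of peak and RMS gains for discrete-time systems. \emph{Systems \& Control Letters}, 9, 1987.
\bibitem{Tabuada} P.~Tabuada. Event-triggered real-time scheduling of stabilizing control tasks. \emph{IEEE Trans. Automatic Control}, 52, 2007.
\bibitem{Farina} M.~Farina, L.~Giulioni, L.~Magni, and R.~Scattolini. A probabilistic approach to model predictive control. \emph{IEEE Conf. Decision and Control}, 2013.
\bibitem{Cheng} Y.~Cheng et al. AdaReP: Adaptive re-planning under model mismatch for neural world-model predictive control. arXiv:2606.23079.
\bibitem{BB} T.~Ba\c{s}ar and P.~Bernhard. \emph{$H^\infty$-Optimal Control and Related Minimax Design Problems}. Birkh\"auser, 2nd edition, 1995.
\bibitem{Nesterov} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{KS} B.~S. Kashin and A.~A. Saakyan. \emph{Orthogonal Series}. American Mathematical Society, 1989.
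\bibitem{SR} P.~O.~M. Scokaert and J.~B. Rawlings. Constrained linear quadratic regulation. \emph{IEEE Trans. Automatic Control}, 43, 1998.
\bibitem{Darlington} S.~Darlington. Realization of a constant phase difference. \emph{Bell System Technical Journal}, 29, 1950.
\end{thebibliography}
\end{document}
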